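\documentclass[11pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\eps{{\varepsilon}}
\def\F{{\mathcal F}}
\def\C{{\mathcal C}}
\def\K{{\mathcal K}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title[How much dependence hides the law]{Random walks in uniformly elliptic environment:\\ How much dependence hides the law from one trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}: {\small We consider nearest-neighbour walks in stationary, uniformly elliptic environments on $\Z^d$, $d\ge2$. We overwrite iid environments on a sparse random set so that their laws remain distinct, while the laws of the walks become mutually absolutely continuous. The resulting environments are polynomially mixing, and their averages over a box of side $L$ deviate with probability at most $e^{-cL}$. They are factors of iid fields, computable from the variables within distance $r$ up to a mean error at most $r^{-(d-1)+o(1)}$. We also show that neither the speed $L$ nor the exponent $d-1$ can be improved. One measurable function of a single trajectory returns the law of every polynomially mixing environment whose deviation probabilities are superexponentially small in $L$, and the law of every factor whose error is $O(r^{-a})$ for some $a>d-1$.}

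\bigskip
\section{Introduction}

You watch one walker move forever in a random environment whose law you do not know. If the environment is iid and elliptic, Adelman and Enriquez \cite{AE} have shown that you can recover this law. What if distant sites are only nearly independent? How much dependence does it take to keep the law from you?

Section 5.4 of \cite{AE} points out that independence can be relaxed, and gives a few examples with a periodic structure. Our aim is to find where such extensions must stop. Throughout, the walk is a nearest-neighbour walk on $\Z^d$, $d\ge2$, and the environment is stationary and uniformly elliptic. Nothing is assumed about transience or speed.

The statistical work that followed \cite{AE} is mostly about $\Z$. See Comets, Falconnet, Loukianov, Loukianova and Matias \cite{CFLLM} for parametric iid laws, Diel and Lerasle \cite{DL} for nonparametric rates, and Andreoletti, Loukianova and Matias \cite{ALM} for parametric Markov environments. Gantert and Nagel \cite{GN} observe the transition probabilities met by the walker instead of its positions. We know of no earlier result locating the amount of dependence at which identification fails.

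We construct a sparse stationary network of roads which almost surely captures the walk, whatever uniformly elliptic environment is put elsewhere. The law of that environment then cannot be determined (Theorem 2). The network is only weakly dependent, in two senses. First, it is polynomially mixing, and a box of side $L$ is atypical with probability at most $e^{-cL}$. Second, it is a function of iid variables, and those beyond distance $r$ affect a given site with probability at most $r^{-(d-1)+o(1)}$.

Both estimates are at the limit of what is possible (Theorem 1). For polynomially mixing environments, any speed of concentration faster than $L$ allows the law to be recovered. For functions of iid variables, so does any exponent larger than $d-1$. The critical speed is thus the side of the box in every dimension $d\ge 2$, although iid environments concentrate at the speed of the volume.

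The idea of trapping a walk along a stationary family of paths comes from the counterexamples to the directional zero-one law of Zerner and Merkl \cite{ZM}, Bramson, Zeitouni and Zerner \cite{BZZ}, and Heil \cite{H}. In \cite{BZZ}, the rays of a forest are surrounded by tubes of polynomial width, and $d-1$ is shown to be the best tail exponent for the height of the subtree below a site in a stationary forest. In \cite{H}, a hierarchy of streets carries an arbitrarily small drift. These works already suggest that ergodicity alone is not enough for our problem. To reach the critical values we need tubes of logarithmic width, and almost sure capture in spite of all their crossings. We obtain this by steering the walk with the minimum of a family of Lyapunov functions.

The converse is the longer part. In \cite{AE}, the bias created by the past of the walk is removed by independence between sites, which is not available here. We use instead the rare excursions of the walk. While travelling a distance $R$, it makes enough of them to probe boxes of side $\eta\log R$, with $\eta$ small, and under our assumptions most of the boxes we sample are typical. This gives the expected weights of all loops (Proposition 5). These weights determine the environment only up to a Doob transform, and we remove the ambiguity by looking at where the walk goes (Proposition 6).

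\section{Framework and notations}

We fix $d\ge2$. We write $|\cdot|$ for the sup norm, $B_L=\{x\in\Z^d:|x|\le L\}$, and $E=\{\pm e_1,\dots,\pm e_d\}$. Constants denoted by $C$ may change from line to line.

\subsection{Walks and environments}

Let $\mathcal P$ be the set of probability vectors on $E$. An environment is an element $\nu=(\nu(x,e))$ of the compact space $\Omega=\mathcal P^{\Z^d}$, on which the shifts $\theta_x$ act. Under $Q_\nu$, the process $X$ is the Markov chain started at $0$ that jumps from $x$ to $x+e$ with probability $\nu(x,e)$. Its natural filtration is $(\F_n)$.

By an \emph{environment law} we always mean a shift-invariant probability measure $\Lambda$ on $\Omega$ such that, for some $\kappa=\kappa(\Lambda)>0$, almost surely $\nu(0,e)\ge\kappa$ for all $e$. The annealed law is $\P^\Lambda=\int Q_\nu\,\Lambda(d\nu)$. Laws carry the weak topology.

A function on $\Omega$ is \emph{local} if it depends on finitely many sites. A \emph{monomial} is a finite product of coordinates $\nu(x,e)$, repetitions being allowed. We identify a function $f$ on $\Omega$ with the random field $x\mapsto f(\theta_x\nu)$. For any field $g$, let $A_Lg(x)$ be the average of $g$ over $x+B_L$. If $g$ takes its values in an interval of length $D$, then
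\begin{equation}\label{lip}
|A_Lg(x)-A_Lg(y)|\le dD\,|x-y|/L .
\end{equation}

\subsection{Dependence}

\begin{defi}
An environment law is {\rm polynomially mixing} if, for every local Lipschitz $f$, there are $C,\alpha>0$ such that $|\Cov(f,f\circ\theta_x)|\le C(1+|x|)^{-\alpha}$ for all $x$.
\end{defi}

\begin{defi}
For $f$ local and continuous and $t>0$, let
$$I(f,t)=\liminf_{L\to\infty}\ -\frac1L\log\Lambda\big(|A_Lf(0)-\Lambda(f)|>t\big).$$
The law $\Lambda$ has {\rm linear concentration} if $I(f,t)>0$ for all $f$ and $t$. It has {\rm superlinear concentration} if $I(f,t)=\infty$ for all $f$ and $t$.
\end{defi}

A field has \emph{range} $r$ if its restrictions to any two sets at distance more than $r$ are independent. For a bounded stationary field $g$ of finite range and $t>0$, Hoeffding's inequality on the cosets of a sublattice gives $c>0$ such that
\begin{equation}\label{hoef}
\P\big(|A_Lg(0)-\E g(0)|>t\big)\le Ce^{-cL^d}.
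\end{equation}

\begin{defi}
Let $a>0$. An environment law is a {\rm factor of order $a$} if it is the law of a field $\nu(x)=\Psi(\theta_x\xi)$, where $\Psi$ is measurable, the {\rm labels} $\xi(y)$, $y\in\Z^d$, are iid, and
$$\E\big|\nu(0)-\E[\nu(0)\,|\,\xi(y),\,y\in B_r]\big|\le Cr^{-a}\qquad(r\ge1).$$
\end{defi}

Conditional expectation is within a factor $2$ of the best $L^1$ approximation. Hence, for a factor of order $a$ and a local Lipschitz $f$,
\begin{equation}\label{ned}
\E\big|f-\E[f\,|\,\xi(y),\,y\in B_r]\big|\le Cr^{-a},\qquad
|\Cov(f,f\circ\theta_x)|\le C(1+|x|)^{-a}.
\end{equation}
(The second bound follows from the first with $r=|x|/3$.) In particular, a factor of positive order is polynomially mixing.

\subsection{Words and loops}

A \emph{word} is a finite sequence $\sigma=(s_1,\dots,s_p)$ of elements of $E$. Its \emph{weight} is the monomial
$$w_\sigma(\nu)=\prod_{i=1}^p\nu(s_1+\dots+s_{i-1},s_i),$$
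which is the $Q_\nu$-probability that the first steps of $X$ spell $\sigma$. A \emph{loop} is a word of sum $0$. The \emph{loop moments} of $\Lambda$ are the numbers $\Lambda(w_\sigma)$, where $\sigma$ runs through the loops.

\section{Tools}

\subsection{What loops leave undetermined}

Loops are a classical tool for mixtures of Markov chains (cf.\ Diaconis and Freedman \cite{DF}). We need the following elementary fact.

\begin{prop}
Two environment laws with the same loop moments admit a coupling $(\nu,\nu')$ such that, for some random positive function $h$ with $h(0)=1$,
$$\nu'(x,e)=\nu(x,e)\,h(x+e)/h(x)\qquad(x\in\Z^d,\ e\in E).$$
\end{prop}

\begin{proof}
A product of loop weights is the weight of a loop. So the bounded countable family of all loop weights has the same distribution under both laws. Draw this family first, and then draw $\nu$ and $\nu'$ from their conditional laws. Put $h(x)=w_\sigma(\nu')/w_\sigma(\nu)$, where $\sigma$ is a word of sum $x$. If $\bar\sigma$ is a fixed word of sum $-x$, then $\sigma\bar\sigma$ is a loop, so this ratio equals $w_{\bar\sigma}(\theta_x\nu)/w_{\bar\sigma}(\theta_x\nu')$ and does not depend on $\sigma$. Appending $e$ to $\sigma$ gives the formula.
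\end{proof}

\subsection{When to look at the walk}

We shall sample the trajectory on a set which is nearly one-dimensional at every scale. Let
$$R_0=1,\qquad R_{k+1}=10\cdot2^{k+1}R_k,\qquad n_k=10^{-k}R_k .$$
As $\log R_k$ is of order $k^2$, we have $R_{k+1}=R_k^{1+o(1)}$ and $n_k=R_k^{1-o(1)}$.

\begin{defi}
The only {\rm $0$-pattern} with centre $x$ is $\{x\}$. A {\rm $(k+1)$-pattern} with centre $x$ is a union of $k$-patterns with centres $y_i$, $0\le i<2^{k+1}$, where $|y_i-x|=10iR_k$. For a field $b$, we denote by $\|b\|_k$ the largest average of $|b|$ over a $k$-pattern with centre in $B_{R_k}$.
\end{defi}

By induction, a $k$-pattern consists of $n_k$ distinct sites at distance less than $R_k$ from its centre. So the seminorm $\|b\|_k$ is at most $\max_{B_{2R_k}}|b|$ and, if $b$ is stationary,
\begin{equation}\label{first}
\E\|b\|_k\le n_k^{-1}\,{\rm card}(B_{2R_k})\,\E|b(0)|=R_k^{d-1+o(1)}\,\E|b(0)| .
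\end{equation}

We define the \emph{sweep} of order $k$ begun at time $s$ as follows. For $k=0$ it is $\{s\}$. The sweep of order $k+1$ is the union of the sweeps of order $k$ begun at the times
$$s_i=\inf\{u\ge s:|X_u-X_s|=10iR_k\},\qquad 0\le i<2^{k+1}.$$
These times are finite for an unbounded trajectory, hence almost surely. By induction, a sweep of order $k$ ends before the walk reaches distance $R_k$ from the site where the sweep began. In particular, the sweep begun at $s_i$ ends before $s_{i+1}$.

Given $K$, we abbreviate
$$R=R_K,\qquad n=n_K,\qquad \ell=\lfloor\log R\rfloor,$$
and we list the sweep of order $K$ begun at time $0$ as $T_1<\dots<T_n$. These are stopping times, and the sites $X_{T_i}$ form a $K$-pattern with centre $0$.

\begin{prop}
For all large $K$ the following holds. If $\nu$ is a uniformly elliptic environment and each $Y_i\in\{0,1\}$ is $\F_{T_i+\ell}$-measurable, then
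$$Q_\nu\Big(\Big|\frac1n\sum_{i=1}^n\big(Y_i-Q_\nu(Y_i=1\,|\,\F_{T_i})\big)\Big|>R^{-1/3}\Big)\le\exp(-R^{1/4}).$$
\end{prop}

\begin{proof}
Since $T_{i+\ell}\ge T_i+\ell$, the terms whose indices lie in a given class modulo $\ell$ are martingale differences bounded by $1$. Azuma's inequality bounds the probability by $2\ell\exp(-nR^{-2/3}/(2\ell^2))$, and $n=R^{1-o(1)}$.
\end{proof}

\subsection{Most sampled boxes are typical}

We begin with a renormalization argument of the kind that is standard in percolation.

\begin{prop}
Let $\delta>0$, and let $k$ be large enough in terms of $d$ and $\delta$. Let $b$ be a stationary field of range $R_k$ with $|b|\le1$, and let $t>0$. If $\P(\|b\|_k>t)\le R_k^{-\delta}$, then $\P(\|b\|_K>t+2^{-k})\le R_K^{-\delta}$ for all $K\ge k$.
\end{prop}

\begin{proof}
Let $t_k=t$, $t_{K+1}=t_K+2^{-K-1}$ and $p_K=\P(\|b\|_K>t_K)$. Call a point $v$ of $2R_K\Z^d\cap B_{2R_{K+1}}$ heavy if $\|b(v+\cdot)\|_K>t_K$. This grid has $R_K^{o(1)}$ points.

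If $\|b\|_{K+1}>t_{K+1}$, then some $(K+1)$-pattern with centre in $B_{R_{K+1}}$ has two constituent $K$-patterns on which the average of $|b|$ exceeds $t_K$. Their centres are at least $10R_K$ apart, so there are two heavy points at least $8R_K$ apart. Whether $v$ is heavy depends only on the restriction of $b$ to $v+B_{2R_K}$. Therefore $p_{K+1}\le R_K^{o(1)}p_K^2$. For large $K$, the bound $p_K\le R_K^{-\delta}$ thus implies $p_{K+1}\le R_{K+1}^{-\delta}$.
\end{proof}

\begin{defi}
For an integer $j\ge2d$, let $\C_j$ be the set of environment laws $\Lambda$ such that

\noindent{\rm(C1)} almost surely, $\nu(0,e)\ge1/j$ for all $e$;

\noindent{\rm(C2)} $|\Cov(\log\nu(0,e),\log\nu(x,e))|\le j(1+|x|)^{-1/j}$ for all $x$ and $e$;

\noindent{\rm(C3)} for every monomial $f$ and all positive rationals $\eta$ and $t$, for all large $K$,
\begin{equation}\label{typ}
\Lambda\big(\|A_Lf-\Lambda(f)\|_K>t\big)\le R_K^{-1/j},\qquad\text{where }L=\lceil\eta\log R_K\rceil .
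\end{equation}
The sets $\C_j$ increase with $j$. Their union is denoted by $\C$.
\end{defi}

\begin{prop}
An environment law belongs to $\C$ in each of these cases:

\noindent{\rm(a)} it is polynomially mixing and has superlinear concentration;

\noindent{\rm(b)} it is a factor of order $a$ for some $a>d-1$.
\end{prop}

\begin{proof}
In both cases (C1) and (C2) hold for large $j$, because $\log\nu(0,e)$ agrees almost surely with a local Lipschitz function. Fix $f$, $\eta$ and $t$.

(a) For large $K$, we have $\Lambda(|A_Lf(0)-\Lambda(f)|>t)\le e^{-(d+2)L/\eta}\le R_K^{-d-2}$. A union bound over $B_{2R_K}$ gives \eqref{typ}.

(b) Fix $\delta>0$ with $2\delta<\min(1,a-d+1)$. Let $g_i(x)$ be the conditional expectation of $f(\theta_x\nu)$ given the labels in $x+B_{R_i}$. Let $k$ be the least integer with $R_k\ge L$. As $K\to\infty$, we have $k\to\infty$ and $R_{k+1}=L^{1+o(1)}$, and eventually $k\le K-2$. Write
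$$A_Lf-\Lambda(f)=\big(A_Lg_k-\Lambda(f)\big)+\sum_{i=k}^{K-2}A_L(g_{i+1}-g_i)+A_L(f-g_{K-1}).$$
Each term is a stationary field bounded by $1$ in absolute value.

The first term has range $R_{k+1}$. Since $a>1$, \eqref{ned} shows that the variance of $A_Lf(0)$ is at most $C/L$, and then that $\E|A_Lg_k(0)-\Lambda(f)|\le CL^{-1/2}$. By \eqref{lip}, this term is bounded by $t/2$ on $B_{2R_{k+1}}$ as soon as it is bounded by $t/4$ on a suitable grid of $L^{o(1)}$ points. So, for large $K$,
$$\P\big(\|A_Lg_k-\Lambda(f)\|_{k+1}>t/2\big)\le L^{-1/2+o(1)}\le R_{k+1}^{-\delta}.$$

The term $b_i=A_L(g_{i+1}-g_i)$ has range $R_{i+2}$. By \eqref{ned} and \eqref{first}, $\E\|b_i\|_{i+2}\le R_{i+2}^{d-1-a+o(1)}\le R_{i+2}^{-2\delta}$ for large $i$. Hence $\P(\|b_i\|_{i+2}>R_{i+2}^{-\delta})\le R_{i+2}^{-\delta}$. In the same way, $\P(\|A_L(f-g_{K-1})\|_K>R_K^{-\delta})\le R_K^{-\delta}$.

Now apply Proposition 3 to all terms but the last. Outside an event of probability at most $(K+1)R_K^{-\delta}$,
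$$\|A_Lf-\Lambda(f)\|_K\le\frac t2+2^{-k-1}+\sum_{i\ge k}\big(R_{i+2}^{-\delta}+2^{-i-2}\big)+R_K^{-\delta},$$
which is at most $t$ for large $K$. So (C3) holds whenever $j\ge2/\delta$.
\end{proof}

\section{When the trajectory determines the law}

\subsection{Determining the loop moments}

To measure a loop based at distance $L$ from its position, the walker has to go there and come back, and the weight of this journey is unknown. We cancel it with a truncated geometric series.

\begin{prop}
For every loop $\sigma$ there is a Borel function $J_\sigma$ of the trajectory such that, for every $\Lambda\in\C$, $J_\sigma(X)=\Lambda(w_\sigma)$ $\P^\Lambda$-almost surely.
\end{prop}

\begin{proof}
For a word $\sigma'$, let $\phi_K(\sigma')$ be the proportion of indices $i\le n$ such that the steps following $T_i$ spell $\sigma'$. The number of words of length at most $\ell$ is bounded by a power of $R$. By Proposition 2, the strong Markov property and the Borel--Cantelli lemma, almost surely, for all large $K$ and all such words,
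\begin{equation}\label{freq}
\Big|\phi_K(\sigma')-\frac1n\sum_{i=1}^nw_{\sigma'}(\theta_{X_{T_i}}\nu)\Big|\le R^{-1/3}.
\end{equation}

Take a rational $\eta\in(0,1/(20d)]$, and let $L=\lceil\eta\log R\rceil$ and $M=\lceil(\log R)/10\rceil$. For each $y\in B_L$, fix a nearest-neighbour path $0=y_0,\dots,y_p=y$ with $p\le dL$. Set
$$c_i=\nu(y_{i-1},y_i-y_{i-1})\,\nu(y_i,y_{i-1}-y_i),$$
$$W_y=w_\sigma(\theta_y\nu)\sum_{\substack{k_1,\dots,k_p\ge0\\ k_1+\dots+k_p\le M}}\ \prod_{i=1}^pc_i(1-c_i)^{k_i}.$$
The sum is the probability that $p$ independent geometric variables, with means $(1-c_i)/c_i\le\kappa^{-2}$, add up to at most $M$. By Markov's inequality, the average $W$ of the $W_y$ over $y\in B_L$ satisfies
\begin{equation}\label{bias}
|W-A_Lw_\sigma(0)|\le\frac{dL}{\kappa^2M}.
\end{equation}

Expand the powers of $1-c_i$. Each resulting monomial has the form $w_\sigma(\theta_y\nu)\prod_ic_i^{1+l_i}$, with $\sum_i l_i\le M$. It is the weight of a word: go to $y$ along the path, making $l_i$ additional round trips on its $i$-th edge, then follow $\sigma$, then return along the path. Thus $W=\sum_{\sigma'}\beta(\sigma')w_{\sigma'}$, where the coefficients depend only on $\sigma$, $K$ and $\eta$. The words involved have length at most $2M+2dL$ plus that of $\sigma$, which is at most $\ell$ for large $K$. Moreover,
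$$\sum_{\sigma'}|\beta(\sigma')|\le2^M\binom{M+dL}{dL}\le2^{2M+dL}\le CR^{1/4}.$$

Let $J_{K,\eta}=\sum_{\sigma'}\beta(\sigma')\phi_K(\sigma')$, a function of the trajectory alone. By \eqref{freq} and \eqref{bias}, almost surely
$$\limsup_{K\to\infty}\Big|J_{K,\eta}-\frac1n\sum_{i=1}^nA_Lw_\sigma(X_{T_i})\Big|\le\frac{10d\eta}{\kappa^2}.$$
The average in this formula is within $\|A_Lw_\sigma-\Lambda(w_\sigma)\|_K$ of $\Lambda(w_\sigma)$, and this seminorm tends to $0$ almost surely by (C3) and the Borel--Cantelli lemma. We may therefore take $J_\sigma=\limsup_{m\to\infty}\limsup_{K\to\infty}J_{K,1/m}$.
\end{proof}

\subsection{Choosing between laws with the same loop moments}

Loop moments are not enough: a homogeneous walk with a drift has the same ones as the walk with opposite steps. To complete them, consider the vector
$$\lambda(\Lambda)=\big(\Lambda(\log\nu(0,e_i))\big)_{1\le i\le d}\in\R^d .$$

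For $j\ge2d$, put $\gamma=1/((4d+6)j)$ and fix a rational $\eta_j>0$ with $d\eta_j\log j\le\gamma/5$. Given $j$, a nonconstant monomial $f$, a rational $t>0$ and an integer $K_0\ge1$, let $\K=\K(j,f,t,K_0)$ be the set of environment laws which satisfy (C1), (C2), and \eqref{typ} for this $f$, this $t$, $\eta=\eta_j$ and all $K\ge K_0$. There are countably many sets $\K$. Each is compact, because the left side of \eqref{typ} is lower semicontinuous in $\Lambda$.

Two elements $\Lambda,\Lambda'$ of $\K$ are \emph{rivals in $\K$} if they have the same loop moments and $|\Lambda(f)-\Lambda'(f)|\ge5t$. Let $\tau_K$ be the first time at which $|X|=2R_K$.

\begin{prop}
Let $\Lambda\in\K$. Then $\P^\Lambda$-almost surely, for all large $K$,
\begin{equation}\label{win}
\big(\lambda(\Lambda)-\lambda(\Lambda')\big)\cdot X_{\tau_K}>0\quad\text{for every rival $\Lambda'$ of $\Lambda$ in $\K$.}
\end{equation}
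\end{prop}

\begin{proof}
Constants, and the meaning of ``large $K$'', depend only on $d,j,f,t,K_0$. First fix one rival $\Lambda'$, and let $v=\lambda(\Lambda)-\lambda(\Lambda')$. Take $(\nu,\nu',h)$ as in Proposition 1 and, given these, let $X$ have law $Q_\nu$. We estimate $\log h(X_{\tau_K})$ in two ways.

\smallskip
\emph{The function $\log h$ is almost linear.} Let $u_i(x)=\log\nu(x,e_i)-\lambda_i(\Lambda)$, and define $u_i'$ likewise from $\nu'$ and $\Lambda'$. These fields are bounded by $\log j$. The function $\chi(x)=\log h(x)+v\cdot x$ satisfies
$$\chi(0)=0,\qquad\chi(x+e_i)-\chi(x)=u_i'(x)-u_i(x).$$
Let $S=\lceil R^{1-\gamma}\rceil$. By (C2), the centred variables $A_Su_i(x)$ and $A_Su_i'(x)$ have variance at most $CS^{-1/j}$. Take a grid of mesh $\lceil R^{1-2\gamma}\rceil$ in $B_{2R}$. By Chebyshev's inequality, they are all bounded by $R^{-\gamma}$ on this grid, except with probability at most
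$$CR^{2d\gamma+2\gamma-(1-\gamma)/j}\le CR^{-1/(2j)}.$$
Outside this exceptional event, \eqref{lip} bounds them by $CR^{-\gamma}$ on all of $B_{2R}$. The same bound then holds for the increments of $A_S\chi$ along the edges of $B_{2R}$. Since $|\chi-A_S\chi|\le CS$, we get
\begin{equation}\label{lin}
\max_{B_{2R}}|\chi|\le CR^{1-\gamma}.
\end{equation}

\emph{The function $\log h$ decreases along the walk.} Say that $f$ has degree $D$ and depends on the sites of $B_s$. Call $z$ \emph{marked} if $|\nu(z,e)-\nu'(z,e)|\ge t/D$ for some $e$. The Hellinger affinity
$$\rho(z)=\sum_e\sqrt{\nu(z,e)\nu'(z,e)}=1-\frac12\sum_e\Big(\sqrt{\nu(z,e)}-\sqrt{\nu'(z,e)}\Big)^2$$
is at most $1$ everywhere. At marked sites it is at most $e^{-c}$, where $c=t^2/(8D^2)$.

Except with probability $2R^{-1/j}$, the seminorms in \eqref{typ} are at most $t$ for both $(\nu,\Lambda)$ and $(\nu',\Lambda')$. Fix such a pair of environments. Whatever the trajectory, at no fewer than $n/2$ of the sites $X_{T_i}$ the two deviations add up to at most $4t$. At such a site the values of $A_Lf$ in $\nu$ and in $\nu'$ differ by at least $t$, so there is a marked site within distance $L+s$.

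Let $Y_i$ indicate that the walk visits a marked site during $[T_i,T_i+\ell]$. For large $K$ we have $d(L+s)\le\ell$. So, for at least $n/2$ indices,
$$Q_\nu(Y_i=1\,|\,\F_{T_i})\ge j^{-d(L+s)}\ge R^{-\gamma/4}.$$
By Proposition 2, $\sum_iY_i\ge nR^{-\gamma/4}/4$ except with probability $\exp(-R^{1/4})$. All the intervals $[T_i,T_i+\ell]$ end before $\tau_K$, and a given time belongs to at most $\ell+1$ of them. For large $K$, the walk therefore makes at least $R^{1-\gamma/2}$ visits to marked sites before $\tau_K$.

By the formula of Proposition 1,
$$Z_m=\sqrt{h(X_m)}\ \prod_{l<m}\rho(X_l)^{-1}$$
is a positive $Q_\nu$-martingale started at $1$. (It is the usual martingale behind Kakutani's dichotomy.) So $Z_{\tau_K}\le R$ except with probability $1/R$. Outside all these exceptional events,
$$\log h(X_{\tau_K})\le2\log R-2cR^{1-\gamma/2}.$$
Since $v\cdot x=\chi(x)-\log h(x)$, comparison with \eqref{lin} gives, for large $K$,
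\begin{equation}\label{one}
\P^\Lambda\big(v\cdot X_{\tau_K}<cR^{1-\gamma/2}\big)\le CR^{-1/(2j)}.
\end{equation}

\emph{All rivals at once.} The vectors $\lambda(\Lambda')$ lie in $[-\log j,0]^d$. Choose at most $CR^{d\gamma/2}\le CR^{1/(8j)}$ rivals so that the vector of every rival is within $cR^{-\gamma/2}/(4d)$ of that of a chosen one. Such a change of $v$ changes $v\cdot X_{\tau_K}$ by at most $cR^{1-\gamma/2}/2$. By \eqref{one}, the probability that \eqref{win} fails is at most $CR_K^{-3/(8j)}$, which is summable in $K$.
\end{proof}

\subsection{The law of the environment}

\begin{theo}
Let $d\ge2$. There is a Borel map $\Phi$ from trajectories to probability measures on $\Omega$ such that $\Phi(X)=\Lambda$ holds $\P^\Lambda$-almost surely for every stationary, uniformly elliptic law $\Lambda$ satisfying one of these conditions:

\noindent{\rm(a)} $\Lambda$ is polynomially mixing and has superlinear concentration;

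\noindent{\rm(b)} $\Lambda$ is a factor of order $a$ for some $a>d-1$.
\end{theo}

\begin{proof}
By Proposition 4 it suffices to treat the class $\C$. Say that an unbounded trajectory $X$ \emph{fits} $\Lambda\in\C$ if $J_\sigma(X)=\Lambda(w_\sigma)$ for all loops $\sigma$ and if, for every $\K$ containing $\Lambda$, \eqref{win} holds for all large $K$. By Propositions 5 and 6, $\P^\Lambda$-almost every trajectory fits $\Lambda$.

Suppose that $X$ fits two distinct laws $\Lambda$ and $\Lambda'$. They have the same loop moments and belong to a common $\C_j$. Some monomial has different means under them. So they are rivals in some $\K$. For large $K$, the number $(\lambda(\Lambda)-\lambda(\Lambda'))\cdot X_{\tau_K}$ is then both positive and negative, which is absurd. We let $\Phi(X)$ be the law that $X$ fits if there is one, and a fixed law otherwise.

It remains to check measurability. The set $\C$ is Borel. For given $\K$ and $x$, the set of $\Lambda\in\K$ having a rival $\Lambda'$ with $(\lambda(\Lambda)-\lambda(\Lambda'))\cdot x\le0$ is a projection of a compact set. Hence the set of pairs $(X,\Lambda)$ such that $X$ fits $\Lambda$ is Borel, and its projection on the first coordinate is injective. By the Lusin--Souslin theorem \cite[Section 15.A]{K}, an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. So $\Phi$ is Borel.
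\end{proof}

A factor of an iid field is \emph{finitary} if there is an almost surely finite \emph{coding radius} $r_*$ such that, for each $r$, the event $\{r_*\le r\}$ and the value of $\nu(0)$ on it depend only on the labels in $B_r$. For such factors any positive exponent will do.

\begin{cor}
Let $d\ge2$. If an environment law $\Lambda$ is a finitary factor of an iid field, with $\E[r_*^\alpha]<\infty$ for some $\alpha>0$, then $\Phi(X)=\Lambda$ almost surely.
\end{cor}

\begin{proof}
The law is a factor of order $\alpha$, hence polynomially mixing. It is known that finitary factors concentrate at speed $L^d$ (see \cite{BS,BMR}), and we recall why. The difference between a local continuous $f$ and a suitable field of finite range is bounded by a multiple of an indicator field of finite range, whose mean is as small as we wish. Apply \eqref{hoef} to both fields. Since $d\ge2$, condition (a) holds.
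\end{proof}

\section{When it does not}

We now show that ``superlinear'' cannot be replaced by ``linear'' in Theorem 1(a), and that $d-1$ cannot be lowered in Theorem 1(b). One family of examples does both.

\begin{theo}
Let $d\ge2$ and $0<\eps<1/(2d)$. There is a stationary pair $(H,q)$, where $H\subset\Z^d$ satisfies $\P(0\in H)\le\eps$ and $q:H\to\mathcal P$ satisfies $|q(x,e)-1/(2d)|\le\eps$, with the following property.

Let $\mu$ be any law on $\mathcal P$ under which the coordinates are bounded away from $0$. Let $\zeta$ be an iid field with marginal $\mu$, independent of $(H,q)$. Let $\Lambda_\mu$ be the law of the environment equal to $q$ on $H$ and to $\zeta$ elsewhere. Then

\noindent{\rm(i)} distinct laws $\mu$ give distinct laws $\Lambda_\mu$;

\noindent{\rm(ii)} the annealed laws $\P^{\Lambda_\mu}$ are all mutually absolutely continuous;

\noindent{\rm(iii)} each $\Lambda_\mu$ is polynomially mixing, has linear concentration, and is a factor of order $a$ for every $a\in(0,d-1)$.

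In particular, no measurable function of the trajectory returns $\Lambda_\mu$ almost surely for two different choices of $\mu$.
\end{theo}

The proof occupies the rest of the section. Unless otherwise indicated, constants depend only on $d$ and $\eps$.

\subsection{Nets}

We need well spread sets of points that can be computed locally. Such nets are a common tool (see for instance Holroyd, Schramm and Wilson \cite{HSW}). We give a construction with the bounds we need.

Fix an integer $r\ge1$. We build sets $\emptyset=N^0\subset N^1\subset\cdots$ in rounds. After $m$ rounds, a site is \emph{uncovered} if no point of $N^m$ lies within distance $3r$ of it. In the next round, each site is proposed independently with probability $1/{\rm card}(B_r)$. A proposed site is added if, within distance $r$ of it, there is an uncovered site and no other proposed site. Let $N=\bigcup_mN^m$. A site is \emph{settled} after $m$ rounds if no uncovered site remains within distance $r$ of it.

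\begin{prop}
Distinct points of $N$ are more than $r$ apart, and almost surely every site is within distance $3r$ of $N$. A site $y$ which is settled after $m$ rounds belongs to $N$ if and only if it belongs to $N^m$. Whether $y$ is settled after $m$ rounds, and whether $y\in N^m$, depend only on the proposals within distance $4r(m+1)$ of $y$. Finally, for some $c_0=c_0(d)>0$,
$$\P(y\text{ is not settled after $m$ rounds})\le(2r+1)^de^{-c_0m}.$$
\end{prop}

\begin{proof}
A new point is more than $2r$ away from the earlier points, and more than $r$ away from the other points of its round. An uncovered site $x$ becomes covered if exactly one site of $x+B_{2r}$ is proposed and this site lies in $x+B_r$. This has probability at least $c_0=4^{-2^d}$. So $x$ is still uncovered after $m$ rounds with probability at most $e^{-c_0m}$. The remaining claims hold because the uncovered set decreases, and because each round looks only within distance $4r$.
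\end{proof}

\subsection{Roads}

Let $N_k$, $k\ge k_0$, be independent nets with $r=2^k$. The integer $k_0\ge1$ is chosen below. Join each $u\in N_k$ to its nearest point in $N_{k+1}$, breaking ties lexicographically, by the path that corrects the coordinates one after the other. This path is a \emph{road of level $k$}. It consists of at most $d$ segments and has at most $6d\,2^k$ steps.

The \emph{tube} of such a road is the set of sites within distance $3k/\eps$ of it. The tube has at most $Ck^{d-1}2^k$ sites, all within distance $C2^k$ of $u$. Let $U_k$ be the union of the tubes of level $k$. Separation gives $\P(0\in N_k)\le2^{-kd}$, so by stationarity
\begin{equation}\label{dens}
\P(0\in U_k)\le Ck^{d-1}2^{-k(d-1)}.
\end{equation}
We choose $k_0$ so that these bounds, for $k\ge k_0$, add up to at most $\eps$, and so that $49d^2\,2^{-k_0}\le1/2$.

For $y\in\Z^d$, define
$$G(y)=\sum_{i=1}^d\cosh(\eps y_i),\qquad q_y(e)=\frac1{2d}-\eps\sgn(y\cdot e),$$
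with $\sgn(0)=0$. Using $|\sinh u|\ge\cosh u-1$ and $\cosh\eps-1\le\eps\sinh\eps$, we find
\begin{equation}\label{drift}
\begin{split}
\sum_eq_y(e)G(y+e)-G(y)&=\frac{\cosh\eps-1}{d}\,G(y)-2\eps\sinh\eps\sum_{i}|\sinh(\eps y_i)|\\
&\le-\eps\sinh\eps\,\big(G(y)-2d\big).
\end{split}
\end{equation}

A \emph{milestone} is a triple $(k,z,l)$ such that $z$ lies on a road of level $k$, $l$ steps from its end. With it we associate the function
$$V_{k,z,l}(x)=24d^2\,2^{-k}+4^{-k}\big(4dl+G(x-z)\big).$$
Let $V$ be the infimum of these functions over all milestones, and put
$$H=\{x:V(x)<1\}.$$
If $V_{k,z,l}(x)<1$, then $\cosh(\eps|x-z|)<4^k$, so $x\in U_k$. Hence $\P(0\in H)\le\eps$. By \eqref{dens}, almost surely each site lies in finitely many of the $U_k$, so the infimum is attained at every $x\in H$. For $x\in H$, choose a minimizing milestone for which $x-z$ is lexicographically smallest, and set
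$$q(x,\cdot)=q_{x-z}.$$

\begin{prop}
For almost every realization of the nets, the following holds. If $\nu$ is any uniformly elliptic environment equal to $q$ on $H$, then $Q_\nu$-almost surely $X_m\in H$ for all large $m$.
\end{prop}

\begin{proof}
Let $x\in H$ and let $(k,z,l)$ be its chosen milestone. We claim that $G(x-z)\ge2d$.

First, $l\ne0$. Otherwise $z\in N_{k+1}$, so there is a milestone $(k+1,z,l')$ with $l'\le6d\,2^{k+1}$, and
$$V_{k+1,z,l'}(x)\le24d^2\,2^{-k}+4^{-k-1}G(x-z)<V_{k,z,0}(x).$$
So the road has a next site $z'$. If $G(x-z)<2d$, then $G(x-z')\le e^\eps G(x-z)<4d$. This gives $V_{k,z',l-1}(x)<V_{k,z,l}(x)$, again contradicting minimality. The claim is proved.

Let $\bar V=\min(V,1)$. By the claim and \eqref{drift}, for $x\in H$,
$$\sum_e\nu(x,e)\bar V(x+e)\le\sum_eq_{x-z}(e)V_{k,z,l}(x+e)\le V_{k,z,l}(x)=\bar V(x).$$
For $x\notin H$ the left side is at most $1=\bar V(x)$, whatever $\nu(x)$ may be. Thus $\bar V(X_m)$ is a bounded supermartingale, and it converges.

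On $N_{k_0}$ we have $V\le49d^2\,2^{-k_0}\le1/2$. Every site is within distance $3\cdot2^{k_0}$ of $N_{k_0}$, so by uniform ellipticity the walk is in $N_{k_0}$ infinitely often. The limit of $\bar V(X_m)$ is therefore at most $1/2$, and $X_m\in H$ for all large $m$.
\end{proof}

\begin{proof}[Proof of Theorem 2, parts {\rm(i)} and {\rm(ii)}]
The one-site marginal of $\Lambda_\mu$ is $\P(0\notin H)\,\mu$ plus a measure that does not depend on $\mu$. This gives (i).

Let $\nu$ and $\nu'$ be equal to $q$ on $H$ and have all their entries at least $\kappa>0$. If a finite path stays in $H$ from time $m$ on, its probability under $Q_{\nu'}$ is at most $\kappa^{-m}$ times its probability under $Q_\nu$. So the restriction of $Q_{\nu'}$ to the event $\{X_i\in H\text{ for all }i\ge m\}$ is at most $\kappa^{-m}Q_\nu$. By Proposition 8, $Q_{\nu'}\ll Q_\nu$, and by symmetry the two measures are equivalent. Realizing $\Lambda_\mu$ and $\Lambda_{\mu'}$ with the same nets and integrating, we obtain (ii).
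\end{proof}

\subsection{The roads are weakly dependent}

\begin{proof}[Proof of Theorem 2, part {\rm(iii)}]
Let the label $\xi(x)$ consist of $\zeta(x)$ and of the proposals at $x$ for all nets and all rounds. The environment $\nu$ of law $\Lambda_\mu$ is a factor of these labels.

Let $\nu^k$ be defined like $\nu$, but with the milestones of levels at most $k$ only. Then $\nu(x)=\nu^k(x)$ unless $x\in\bigcup_{i>k}U_i$. The value $\nu^k(x)$ is determined by $\zeta(x)$ and by the nets $N_{k_0},\dots,N_{k+1}$ within distance $C2^k$ of $x$. Let $b^{k,m}(x)$ be $0$ if every site of this region is settled after $m$ rounds for each of these nets, and $1$ otherwise. Let $\nu^{k,m}(x)$ be $\nu^k(x)$ in the first case and $\zeta(x)$ in the second. By Proposition 7, $b^{k,m}(x)$ and $\nu^{k,m}(x)$ depend only on the labels within distance $Cm2^k$ of $x$, and
\begin{equation}\label{approx}
1_{\{\nu(x)\ne\nu^{k,m}(x)\}}\le b^{k,m}(x)+\sum_{i>k}1_{U_i}(x),\qquad\E\,b^{k,m}(0)\le C8^{kd}e^{-c_0m}.
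\end{equation}

\emph{The order.} Take $m$ to be a large fixed multiple of $k$. By \eqref{dens} and \eqref{approx}, $\nu(0)$ agrees with a function of the labels within distance $Ck2^k$, except with probability $Ck^{d-1}2^{-k(d-1)}$. Hence
\begin{equation}\label{order}
\E\big|\nu(0)-\E[\nu(0)\,|\,\xi(y),\,y\in B_r]\big|\le C\Big(\frac{\log^2r}{r}\Big)^{d-1}\qquad(r\ge2).
\end{equation}
So $\Lambda_\mu$ is a factor of every order $a<d-1$. By \eqref{ned} it is polynomially mixing.

\smallskip
\emph{The concentration.} We claim that for every $t>0$ and all large $k$ there are $c,C>0$ such that, for all large $L$,
\begin{equation}\label{tubes}
\P\Big(\sum_{i>k}A_L1_{U_i}(0)>t\Big)\le Ce^{-cL}.
\end{equation}
If $2^i\le L$, then by separation at most $C(L/2^i)^d$ tubes of level $i$ meet $B_L$. So $A_L1_{U_i}(0)\le Ci^{d-1}2^{-i(d-1)}$. For large $k$, these levels contribute at most $t/3$.

If $2^i>L$, at most $C$ tubes of level $i$ meet $B_L$. Since $d\ge2$, each of them is contained in $d$ slabs of thickness $Ci$ parallel to coordinate hyperplanes. Therefore $A_L1_{U_i}(0)\le Ci\,I_i/L$, where $I_i$ indicates that $U_i$ meets $B_L$. The levels with $L<2^i\le L^2$ contribute at most $C(\log L)^2/L$, which is less than $t/3$ for large $L$.

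If $2^i>L^2$, the count that gave \eqref{dens}, applied to tubes enlarged by $B_L$, gives
$$\P(I_i=1)\le C\big((L+i)2^{-i}\big)^{d-1}\le C2^{-i/2}.$$
The variable $I_i$ depends only on $N_i$ and $N_{i+1}$, so those with indices of a given parity are independent. Summing over such indices with $2^i>L^2$, we get
$$\E\exp\Big(\frac14\sum_i i\,I_i\Big)\le\prod_{i\ge1}\big(1+Ce^{i/4}2^{-i/2}\big)<\infty .$$
By Markov's inequality, these last levels contribute more than $t/3$ with probability at most $Ce^{-cL}$. This proves \eqref{tubes}.

Now let $f$ be continuous and depend on the sites of $B_s$, and put $f^{k,m}(x)=f(\theta_x\nu^{k,m})$. By \eqref{approx}, there is a constant $C_f$ such that
$$|A_Lf(0)-A_Lf^{k,m}(0)|\le C_f\Big(A_{L+s}b^{k,m}(0)+\sum_{i>k}A_{L+s}1_{U_i}(0)\Big).$$
Given $t>0$, take $k$ large and then $m$ large. The right side then has mean at most $t/3$, so the means of $f$ and $f^{k,m}$ differ by at most $t/3$. By \eqref{hoef} and \eqref{tubes}, the right side exceeds $t/3$ with probability at most $Ce^{-cL}$. By \eqref{hoef} again, $A_Lf^{k,m}(0)$ is within $t/3$ of its mean except with probability $Ce^{-cL^d}$. (These constants depend on $f$ and $t$.) Hence $I(f,t)>0$.
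\end{proof}

\section{Remarks}

\subsection{Why the two theorems meet}
A road of length $r$ holds the walk with a tube of width a large multiple of $\log r$, while Proposition 5 sees to a depth which is a small multiple of $\log r$. To hide the law, atypical boxes of side $L$ should thus be found within distance $e^{CL}$ of the origin, and superlinear concentration rules this out. The exponent $d-1$ reflects the density $r^{-(d-1)}$ of one road in a box of side $r$. It enters Theorem 1 through \eqref{first} and Theorem 2 through \eqref{dens}.

\subsection{Gaussian environments}
Let $\nu$ be uniformly elliptic and given by a shift-equivariant local Lipschitz function of a stationary Gaussian field whose covariance is $o(1/|x|)$. The free field in dimension $d\ge4$ is an example. Then Theorem 1(a) applies. Polynomial mixing follows from the Gaussian covariance formula. For local Lipschitz $f$, the average $A_Lf(0)$ is a $CL^{-d/2}$-Lipschitz function of a Gaussian vector whose covariance matrix has norm $o(L^{d-1})$. The Gaussian concentration inequality gives $I(f,t)=\infty$, and continuous $f$ follow by uniform approximation.

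\subsection{Ellipticity}
The map $\Phi$ needs no knowledge of $\kappa$, of the rates, or of which of the conditions (a) and (b) holds. But we do use uniform ellipticity and the geometry of $\Z^d$. So Theorem 1 does not contain the result of \cite{AE}, which covers iid environments on other groups and without uniform ellipticity.

\subsection{What is left undecided}
Our theorems do not settle the case of factors of order exactly $d-1$. The example misses this order by the logarithms in \eqref{order}. We also do not know whether polynomial mixing can be dropped from Theorem 1(a). There it is used only to prove \eqref{lin}, and superlinear concentration alone suffices to recover the loop moments.

\end{document}
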